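# A Rosenthal Inequality for Strong Approximation in Hilbert Space with Optimal Rates under Finite Moments

Claude

*Autonomous unpublished manuscript*

Let $X,X_1,X_2,\dots$ be i.i.d. centered vectors in a Hilbert space, with covariance $\Sigma$ and a finite moment of order $\gamma>2$. We construct i.i.d. $N(0,\Sigma)$ vectors $G_i$ such that

$$
E\max_{k\le n}\Big|\sum_{i\le k}(X_i-G_i)\Big|^\gamma\le C_\gamma\Big\{nE|X|^\gamma+(\log 2n)^{3\gamma}\big(E\langle X,\Sigma^{-1/2}X\rangle^2\big)^{\gamma/2}\Big\},\tag{1}
$$

where $C_\gamma$ depends on $\gamma$ alone. Theorem 1 is a finer form that also applies when the last expectation is infinite. Theorems 2 and 3 derive exact worst-case rates from it, including the rate for every prescribed bound on the eigenvalues. The lemmas are stated before the main proofs and proved at the end.

## 1 Introduction

Xing et al. [in press] calibrate their model-free change point test by replacing partial sums of kernel features with Gaussian partial sums. The proof of their Theorem 1 uses (1) without its second term. On the real line, that is the inequality of Sakhanenko [1985], which sharpens the theorem of Komlós et al. [1976]. In Hilbert space it is false, and we ask what should replace it.

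Einmahl [1989] obtained the scalar rate $n^{1/\gamma}$ in fixed dimension $d$. Explicit versions multiply this rate by a large power of $d$, about $d^{15/2}$ in Zaitsev [2007]. For a covariance with eigenvalues $\sigma_\nu^2$, Götze and Zaitsev [2011] bound the $L^\gamma$ error by a multiple of

$$
d^{\psi}(\sigma_1/\sigma_d)(nE|X|^\gamma)^{1/\gamma}+\Big(n\sum_{\nu>d}\sigma_\nu^2\Big)^{1/2},\qquad \psi>21/2,
$$

for admissible $d$. Their upper and lower bounds differ polynomially for power-law and exponential spectra. Mies and Steland [2023] improve the dependence on $d$ at the cost of a slower rate in $n$, and ask for a result that achieves both.

For the single sum $X_1+\dots+X_n$, Wasserstein bounds were developed by Zhai [2018], Bonis [2020], Aronow and Lopatto [2026] and Ruan [2026]. Closest to the present work, Fang et al. [2026] prove sharp fourth-moment bounds and use them in a dyadic strong approximation. To our knowledge, no earlier bound has a dimension-free coefficient on the term $nE|X|^\gamma$ for every $\gamma>2$.

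Like Rosenthal's inequality, (1) separates the cost of large observations from a second-order cost. This separation is possible because the ordinary observations can absorb a rare large one. Our construction spreads each observation over time until it becomes a small drift for the Gaussian walk.

## 2 Main Results

Let $H$ be a separable Hilbert space with norm $|\cdot|$, and write $\|Y\|_p=(E|Y|^p)^{1/p}$. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with eigenvectors $e_\nu$, so that

$$
X=\sum_\nu\sigma_\nu\xi_\nu e_\nu,\qquad E\xi_\nu^2=1 .
$$

Fix $\gamma>2$ and put

$$
L_n=nE|X|^\gamma,\qquad \Delta_n(X)=\inf\Big\|\max_{k\le n}\Big|\sum_{i\le k}(X_i-G_i)\Big|\Big\|_\gamma .
$$

The infimum is over couplings of the two i.i.d. sequences, and it is attained. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $\gamma$.

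We call random variables $T_\nu\in(0,\infty]$, defined jointly with $X$, *spreading times* if

$$
\sum_\nu \xi_\nu^2/T_\nu\le1\quad\text{almost surely}.\tag{2}
$$

The value of $T_\nu$ on $\{\xi_\nu=0\}$ plays no role. For real $m>0$, define

$$
w(m)^2=\sum_\nu\sigma_\nu^2E\big[\xi_\nu^2\min(m,T_\nu)\big].
$$

Then $w$ is nondecreasing, $w(2m)\le\sqrt2\,w(m)$, and $w(m)\le\sqrt m\,\|X\|_2$.

**Theorem 1.** *For any spreading times and every $n\ge1$,*

$$
\Delta_n(X)\lesssim L_n^{1/\gamma}+\sum_{j\ge0}(j+1)^2w(2^{-j}n).\tag{3}
$$

*In particular, $\Delta_n(X)\lesssim L_n^{1/\gamma}+w(n)\log^3(2n)$.*

When $w$ is bounded by a positive power of $m$, the series converges geometrically and no logarithm appears.

**Corollary 1.** *Let $q_r(X)=\sum_\nu\sigma_\nu^r\xi_\nu^2$. Inequality (1) holds, with $\langle X,\Sigma^{-1/2}X\rangle$ meaning $q_1(X)$. For $1<r\le2$,*

$$
\Delta_n(X)\lesssim L_n^{1/\gamma}+(r-1)^{-3}n^{1-1/r}\big\|q_r(X)^{1/r}\big\|_2 .\tag{4}
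$$

Part (a) of the next theorem gives the exact worst-case order in the problem of Götze and Zaitsev. Part (b) shows that, for $\gamma\ge4$, the second term of Theorem 1 is needed at every covariance, up to its logarithm.

**Theorem 2.** *(a) Let $s_1\ge s_2\ge\dots\ge0$ with $0<\sum s_\nu\le1$. Over all laws on $\ell^2$ with $E|X|^\gamma\le1$ and $\sigma_\nu^2\le s_\nu$,*

$$
\sup_X\Delta_n(X)\asymp\inf_{d\ge1}\Big\{d^{1/2-1/\gamma}n^{1/\gamma}+\Big(n\sum_{\nu>d}s_\nu\Big)^{1/2}\Big\}.
$$

*(b) Let $\gamma\ge4$ and $B_n^2=\sum_\nu\min\{n\sigma_\nu^2,\,E(\xi_\nu^2|X|^2)\}$. Then*

$$
\Delta_n(X)\lesssim L_n^{1/\gamma}+B_n\log^3(2n).
$$

*There is a centered $X^*$ with covariance $\Sigma$, $E|X^*|^\gamma\le2E|X|^\gamma$, and $\Delta_n(X^*)\gtrsim B_n$.*

We can also say when the scalar theory survives in infinite dimensions.

**Theorem 3.** *(a) Let $\gamma\ge4$ and $b>1$. If $\sigma_\nu^2\le\nu^{-b}$, $E\xi_\nu^4\le K$ and $\|X\|_\gamma\le K$, then*

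$$
\Delta_n(X)\le C_{\gamma,b,K}\;n^{\max(1/\gamma,\;1-b/2)} .
$$

*For $K$ large enough, the supremum over these laws has this order as $n\to\infty$. Thus the scalar rate holds over the class exactly when $b\ge2-2/\gamma$.*

*(b) Let $\gamma>2$, and suppose only that $E|X|^2<\infty$ and $Eq_r(X)^{2/r}<\infty$ for some $1<r<\gamma/(\gamma-1)$. The infinite sequences can be coupled with $|\sum_{i\le n}(X_i-G_i)|=o(n^{1/\gamma})$ almost surely if and only if $E|X|^\gamma<\infty$.*

All results concern i.i.d. observations. We do not claim that the power $3$ of the logarithm is optimal.

### 2.1 Settings for Multivariate Analysis

**Setting 1 (Isotropic Vectors).** Let $\Sigma=I_d/d$, $\gamma\ge4$, $\|X\|_\gamma\le2$ and $d\le n$. Then (1) gives

$$
\Delta_n(X)\lesssim n^{1/\gamma}+\sqrt d\,\log^3(2n).
$$

Apply Lemma 5(a) and (c) to the uniform law on $\{\pm e_\nu\}$. They show that the worst case is at least of order $n^{1/\gamma}+\sqrt d$ for large $n$.

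Under the weaker assumption $\Sigma\preceq I_d/d$, Theorem 2(a) gives the exact order $d^{1/2-1/\gamma}n^{1/\gamma}$, which can be polynomially larger. Hence (1) cannot follow from any estimate that uses only the $\gamma$th moment and an upper bound on $\Sigma$. Truncation has the same limitation. A worst-case bound for summands of length $\beta$ costs at least $\min(\beta\sqrt d,\sqrt n)$, and balancing this against the discarded part $(n\beta^{2-\gamma})^{1/2}$ returns the larger rate.

**Setting 2 (Power-law Spectrum).** For $s_\nu$ proportional to $\nu^{-b}$, Theorem 2(a) gives the exact order

$$
n^{(2b+\gamma-4)/(2b\gamma-4)} .
$$

Table 1 compares the exponents in one case.

| Assumptions, with $\sigma_\nu^2=\nu^{-2}$ and $\gamma=4$ | Götze and Zaitsev [2011] | This paper |
|---|---|---|
| Fourth moment of the norm | above $0.48$ | $1/3$ |
| Also $\sup_\nu E\xi_\nu^4<\infty$ | above $0.48$ | $1/4$ |

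Table 1: Exponent of $n$ in the upper bound for $\Delta_n$. The trivial exponent is $1/2$.

**Setting 3 (Kernel Change Point Statistics).** In Xing et al. [in press], the scores $\xi_\nu$ are orthonormal eigenfunctions evaluated at an observation. Suppose that $\sigma_\nu\asymp(1+h\nu)^{-m}$ with $m>1$ and $1/n\le h\le1/2$, and that $\sup_\nu E|\xi_\nu|^\gamma<\infty$ with $\gamma\ge4$. Constants here may depend on these assumptions, but not on $n$ or $h$. Minkowski's inequality gives $\|X\|_\gamma\lesssim h^{-1/2}$ and $\|q_1(X)\|_2\lesssim h^{-1}$, so

$$
\Delta_n(X)\lesssim n^{1/\gamma}h^{-1/2}+h^{-1}\log^3(2n).
$$

For the Walsh system, Lemma 5(b) gives $\Delta_n(X)\gtrsim h^{-1}$. The bound $n^{1/\gamma}h^{-1/2}$ used in that paper therefore holds when $nh^{\gamma/2}\ge\log^{3\gamma}(2n)$, and the underlying moment inequality can fail when $nh^{\gamma/2}\to0$.

The quadratic term of their likelihood ratio is proportional to

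$$
Q_\tau=\frac{n}{\tau(n-\tau)}\Big|S_\tau-\frac\tau nS_n\Big|^2,\qquad S_\tau=\sum_{i\le\tau}X_i .
$$

Its Gaussian counterpart $Q_\tau^G$ has standard deviation of order $h^{-1/2}$. Both walks have maximum norm $O_P(\sqrt{n/h})$, so for fixed $\epsilon>0$,

$$
\max_{\epsilon n\le\tau\le(1-\epsilon)n}|Q_\tau-Q^G_\tau|=O_P\big(h^{-1/2}\Delta_n/\sqrt n\big).
$$

This is $o_P(h^{-1/2})$ when $nh^2/\log^6n\to\infty$. Bounded fourth moments of the eigenfunctions suffice.

## 3 Algorithms

Algorithms 1 and 2 outline the existence proof. They act on laws, and their steps are joined by gluing couplings. Below, $X'$ is an independent copy of $X$, and $G\sim N(0,\Sigma)$ is independent of both.

**Algorithm 1** Gaussian Coupling of $2n$ Observations

1. Couple the $n$ even-indexed observations with Gaussian vectors, recursively. The pair sums now have the law of $X+G$.
2. Use Algorithm 2 to move this law to that of $(X+X')/2+\sqrt{3/2}\,G$.
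3. Repeat Step 2 with twice as many summands of half the size, and pass to the Gaussian limit.

**Algorithm 2** One Doubling Step

1. Represent $X$ as $\bar X+\varepsilon v$, where $\bar X=(X+X')/2$, $v=(X-X')/2$, and $\varepsilon$ is a random sign.
2. Replace an $N(0,\Sigma/2)$ component of $G$ by $zv$, where $z\sim N(0,1)$.
3. Replace $(\varepsilon+z)v$ by $\sqrt2\,zv$.
4. Replace $\sqrt2\,zv$ by an independent $N(0,\Sigma)$ vector.

Smoothing with summands that are already Gaussian is a device of Sakhanenko, also used by Zaitsev [1998]. Stein identities were brought into strong approximation by Chatterjee [2012]. Bounding transport cost by a Stein velocity follows Ledoux et al. [2015]. The new ingredients are the velocity built from observation-dependent spreading times and its maximal inequality, Lemma 4.

## 4 Additional Lemmas

In Lemmas 1–4, $H$ is finite-dimensional and $\Sigma$ is invertible. For $y\in H^n$, write $y[k]=y_1+\dots+y_k$, with $y[0]=0$. For random $Y\in H^n$, put $\|Y\|_*=\|\max_k|Y[k]|\|_\gamma$. Operators on $H$ act on $H^n$ coordinatewise.

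**Lemma 1.** *Let $Y_t,V_t\in H^n$, $0\le t\le t_1$, be jointly measurable, with the law of $Y_t$ weakly continuous and $\sup_t\|V_t\|_*<\infty$. Suppose that*

$$
\frac{d}{dt}Ef(Y_t)=E\,Df(Y_t)[V_t]\qquad(0<t<t_1)
$$

*for all $f\in C_c^\infty(H^n)$. Then some coupling satisfies $\|Y_{t_1}-Y_0\|_*\le\int_0^{t_1}\|V_t\|_*\,dt$.*

**Lemma 2.** *Let $y_t=t\varepsilon+(3/2-t^2)^{1/2}g$ for $0\le t\le1$, with independent $\varepsilon$ uniform on $\{\pm1\}$ and $g\sim N(0,1)$. There are functions $\tau_t$ with $|\tau_t|\le2$ and $E\tau_t(y_t)=0$ such that*

$$
\frac d{dt}Ef(y_t)=E[\tau_t(y_t)f''(y_t)]
$$

*for all smooth $f$ with bounded derivatives.*

**Lemma 3.** *Let $\psi_i:\{0,\dots,n\}\to[0,\infty)$ be independent random functions with $\psi_i(0)=0$ and total variation at most $\theta$. If $\sum_iP(\psi_i\not\equiv0)\le N$, then for $p\ge1$ and an absolute constant $C$,*

$$
\Big\|\max_k\sum_i\{\psi_i(k)-2E\psi_i(k)\}\Big\|_p\le C\theta\{p+\log(N+1)\}.
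$$

We now define the spread observations. Let $(X_i,T_i)$ be i.i.d. copies of $(X,(T_\nu))$, and put $X_{i\nu}=\langle X_i,e_\nu\rangle$. For integer $u$, set

$$
R^{(0)}_{i\nu}(u)=1\{u\ge1\},\qquad R^{(s)}_{i\nu}(u)=\min\{1,\,u_+/(2^sT_{i\nu})\}\quad(s\ge1).
$$

Define $x_i^{(s)}\in H^n$ by

$$
x_i^{(s)}[k]=\sum_\nu X_{i\nu}R_{i\nu}^{(s)}(k-i+1)\,e_\nu .
$$

Thus $x_i^{(0)}$ is $X_i$ placed at time $i$. For $s\ge1$, the increments of $R^{(s)}_{i\nu}$ lie in $[0,(2^sT_{i\nu})^{-1}]$ and sum to at most one. Hence (2) gives

$$
\langle x_i^{(s)},\Sigma^{-1}x_i^{(s)}\rangle\le2^{-s}\qquad(s\ge1).\tag{5}
$$

Put $\phi_i^{(s)}=x_i^{(s-1)}-x_i^{(s)}$. The function $b=R^{(s-1)}_{i\nu}-R^{(s)}_{i\nu}$ takes values in $[0,1]$, has total variation at most $2$, and vanishes unless $1\le u<2^sT_{i\nu}$. Therefore

$$
\sum_u|b(u+l)-b(u)|^2\le2\min(|l|,2^sT_{i\nu}).
$$

Since the pairs $(X_i,T_i)$ have a common law, summing over $i$ gives

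$$
\sum_iE\big|\phi_i^{(s)}[k]-\phi_i^{(s)}[k']\big|^2\le2^{s+1}w(2^{-s}m)^2\qquad(|k-k'|\le m).\tag{6}
$$

**Lemma 4.** *(a) Let all $(X_i,T_i)$ be $\mathcal F$-measurable. Given $\mathcal F$, let the $\omega_i$ be centered Gaussian with variances at most $16\cdot2^{-s}$ and arbitrary dependence. Let the $\tau_i$ be independent, centered, bounded by $2$, and independent of $(\mathcal F,\omega)$. Then*

$$
\Big\|\sum_i\tau_i\omega_i\phi_i^{(s)}\Big\|_*\lesssim2^{-s/2}L_n^{1/\gamma}+\sum_{j\ge s}w(2^{-j}n).
$$

*(b) If $U\in H^n$ is centered Gaussian and $E|U[k]-U[k']|^2\le4w(|k-k'|)^2$ for $k\ne k'$, then $\|U\|_*\lesssim\sum_{j\ge0}w(2^{-j}n)$.*

The lower bounds use the lattice argument of Götze and Zaitsev [2011] and Zhai [2018].

**Lemma 5.** *(a) If $\langle X,e_\nu\rangle\in\beta_\nu\mathbb Z$ for every $\nu$, then $\Delta_n(X)^2\gtrsim\sum_\nu\min(n\sigma_\nu^2,\beta_\nu^2)$.*

*(b) Let $\xi_\nu=W_\nu(U)$, where $U$ is uniform on $[0,1]$ and $W_\nu$ are the Walsh functions. Then $\Delta_n(X)\gtrsim N\sigma_{N-1}$ for every power of two $2\le N\le n$.*

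*(c) Suppose $|X|=a$ is constant and $n\ge n_0(\gamma)$. There is an independent $R\ge0$ with $ER^2=1$, $ER^\gamma\le2$ and $\Delta_n(RX)\gtrsim an^{1/\gamma}$.*

## 5 Proof of Theorem 1

For $H$-valued $Y,Y'$, let $\mathcal D_n(Y,Y')$ be the least value of $\|(Y_i-Y'_i)_{i\le n}\|_*$ over couplings of their i.i.d. samples. This is a Wasserstein distance. It satisfies the triangle inequality and does not increase when the same independent vector is added to both arguments. Also $\Delta_n(X)=\mathcal D_n(X,G)$.

Projecting $X$ onto its first $d$ eigenvectors preserves (2) and does not increase $L_n$ or $w$. The projections of $X$ and $G$ converge in $L^\gamma$. We may therefore assume that $H$ is finite-dimensional and $\Sigma$ is invertible. Put

$$
\mathcal C_n=L_n^{1/\gamma}+\sum_{j\ge0}(j+1)w(2^{-j}n),
$$

and note that $\mathcal C_{2n}\le\sqrt2\,\mathcal C_n$. We first prove

$$
\mathcal D_n\Big(X+G,\ \frac{X+X'}2+\sqrt{3/2}\,G\Big)\lesssim\mathcal C_n .\tag{7}
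$$

**Step 1: Lowering the order of a derivative.** Take a second sample $(X_i',T_i')$, and let $\mathcal F$ be generated by both samples. Put $\bar X_i=(X_i+X_i')/2$ and $v_i=(X_i-X_i')/2$. The covariance of $v_i$ is $\Gamma=\Sigma/2$. In $H^n$, define

$$
v_i^{(s)}=\tfrac12\big(x_i^{(s)}-x_i'^{(s)}\big),\qquad a_i^{(s)}=v_i^{(s-1)}-v_i^{(s)},
$$

$$
c_i^{(1)}=v_i^{(1)},\qquad c_i^{(s)}=v_i^{(s-1)}+v_i^{(s)}\quad(s\ge2).
$$

By (5), $v_i^{(s)}\to0$. For every symmetric bilinear form $B$, telescoping gives

$$
B[v_i^{(0)},v_i^{(0)}]=B[a_i^{(1)},v_i^{(0)}]+\sum_{s\ge1}B[a_i^{(s)},c_i^{(s)}].\tag{8}
$$

Let $Z\in H^n$ have i.i.d. $N(0,\Gamma)$ coordinates, and let $z_i$ be i.i.d. $N(0,1)$. These, and all auxiliary variables introduced below, are independent of one another and of $\mathcal F$. Define

$$
K_i=\sum_{s\ge1}a_i^{(s)}\langle c_i^{(s)},\Gamma^{-1}Z\rangle .
$$

By (5), the $s$th inner product has conditional variance at most $16\cdot2^{-s}$. This geometric decay justifies the exchanges of sums and expectations below.

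Suppose $Y=A+\alpha\sum_iz_iv_i^{(0)}+Z$, where $\alpha>0$ and $(A,\mathcal F)$ is independent of $(z,Z)$. Apply (8), then integrate by parts in $z_i$ for the first term and in $Z$ for the others:

$$
E\,D^2f(Y)[v_i^{(0)},v_i^{(0)}]=E\,Df(Y)\big[\alpha^{-1}z_ia_i^{(1)}+K_i\big].\tag{9}
$$

This identity also holds conditionally on all variables other than $(z,Z)$.

Each $a_i^{(s)}$ is half the difference of $\phi_i^{(s)}$ and its counterpart for the second sample. For multipliers $\tau_i$ as in Lemma 4(a), summing that lemma over $s$ gives

$$
\Big\|\sum_i\tau_iz_ia_i^{(1)}\Big\|_*+\Big\|\sum_i\tau_iK_i\Big\|_*\lesssim\mathcal C_n .\tag{10}
$$

Since the $z_i$ are symmetric, the first bound also holds without the $\tau_i$.

**Step 2: Changing the covariance.** Let $Z'$ be an independent copy of $Z$, and let $\kappa\in\{1,\sqrt2\}$. For $A$ with $(A,\mathcal F)$ independent of $(z,Z,Z')$, consider

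$$
Y_t=A+\kappa\cos t\;Z'+\kappa\sin t\sum_iz_iv_i^{(0)}+Z,\qquad0\le t\le\pi/2 .
$$

Use tildes for quantities built from an independent copy of both samples and the same $Z$. Let $\widetilde E$ integrate over that copy. Gaussian differentiation gives

$$
\frac d{dt}Ef(Y_t)=\kappa^2\sin t\cos t\sum_iE\Big\{D^2f(Y_t)[v_i^{(0)},v_i^{(0)}]-D^2f(Y_t)[\tilde v_i^{(0)},\tilde v_i^{(0)}]\Big\}.
$$

Use (9) for the first term. For the second, use (8) and integrate every term by parts in $Z$. The derivative then equals $E\,Df(Y_t)[V_t]$, where

$$
V_t=\kappa\cos t\sum_iz_ia_i^{(1)}+\kappa^2\sin t\cos t\Big\{\sum_i(K_i-\widetilde K_i)-U\Big\},
$$

$$
U=\sum_i\widetilde E\big[\tilde a_i^{(1)}\langle\tilde v_i,\Gamma^{-1}Z_i\rangle\big].
$$

Given $Z$, the differences $K_i-\widetilde K_i$ are independent and symmetric. We may insert random signs, so (10) bounds their sum.

The vector $U$ is centered Gaussian. The coordinates of $\Gamma^{-1/2}v_i$ are orthonormal in $L^2$. For every linear functional $\ell$ on $H^n$, Bessel's inequality therefore gives

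$$
E\ell(U)^2=\sum_i\big|E[\ell(a_i^{(1)})\Gamma^{-1/2}v_i]\big|^2\le\sum_iE\ell(a_i^{(1)})^2 .
$$

By (6), $U$ satisfies the hypothesis of Lemma 4(b). Hence $\sup_t\|V_t\|_*\lesssim\mathcal C_n$, and Lemma 1 couples the endpoints at cost $\lesssim\mathcal C_n$.

**Step 3: Changing the multipliers.** Let $y_{t,i}$ be independent copies of the variable in Lemma 2, and put $\tau_i=\tau_t(y_{t,i})$. Consider

$$
Y_t=(\bar X_i)_{i\le n}+\sum_i\big(y_{t,i}+z_i/\sqrt2\big)v_i^{(0)}+Z,\qquad0\le t\le1 .
$$

Lemma 2 and the conditional form of (9) yield

$$
\frac d{dt}Ef(Y_t)=E\,Df(Y_t)\Big[\sum_i\tau_i\big(\sqrt2\,z_ia_i^{(1)}+K_i\big)\Big].
$$

By (10) and Lemma 1, these endpoints can also be coupled at cost $\lesssim\mathcal C_n$.

Now apply Step 2 with $\kappa=1$, then Step 3, then Step 2 with $\kappa=\sqrt2$. The law of one increment passes through

$$
\bar X+\varepsilon v+Z'+Z\ \to\ \bar X+(\varepsilon+z)v+Z\ \to\ \bar X+\sqrt2\,zv+Z\ \to\ \bar X+\sqrt2\,Z'+Z .
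$$

The first law is that of $X+G$, and the last is that of $\bar X+\sqrt{3/2}\,G$. This proves (7).

**Step 4: Doubling.** Put $D_n=\mathcal D_n(X+G,\sqrt2\,G)$. With independent copies $G',G''$ of $G$,

$$
\bar X+\sqrt{3/2}\,G\overset d=\tfrac12(X+G)+\tfrac12(X'+G')+G'',
$$

$$
\sqrt2\,G\overset d=\tfrac12\sqrt2\,G+\tfrac12\sqrt2\,G'+G''.
$$

Take a coupling for $D_{2n}$, sum its increments in pairs, and divide by two. Together with (7), this gives

$$
D_n\le C_\gamma\mathcal C_n+\tfrac12D_{2n}.
$$

The Doob and Marcinkiewicz–Zygmund inequalities give $D_N\lesssim\sqrt N\|X\|_\gamma$, so $2^{-l}D_{2^ln}\to0$. Iterating,

$$
D_n\lesssim\sum_{l\ge0}2^{-l}\mathcal C_{2^ln}\lesssim\mathcal C_n .
$$

**Step 5: Halving.** Passing through the law of $X+G$ shows that

$$
\mathcal D_n(X+X',\sqrt2\,G)\le\Delta_n(X)+D_n .
$$

In such a coupling, split each pair sum into its two summands by their conditional law. The error at an odd time differs from the preceding error by at most $\max_i|X_i|+\max_i|G_i|$. This has $L^\gamma$ norm $\lesssim L_n^{1/\gamma}$, because $\|G\|_\gamma\lesssim\|X\|_2$. Hence

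$$
\Delta_{2n}(X)\le\Delta_n(X)+C_\gamma\mathcal C_n .
$$

Since $\Delta_1(X)\lesssim\|X\|_\gamma$, for $N=2^J$ we obtain

$$
\Delta_N(X)\lesssim\sum_{i=0}^J\mathcal C_{2^{-i}N}\lesssim L_N^{1/\gamma}+\sum_{j\ge0}(j+1)^2w(2^{-j}N).
$$

Taking $n\le N<2n$ proves (3).

For the last assertion, bound the terms with $2^j\le n$ using $w(n)$. The remaining terms sum to at most $C\|X\|_2\log^2(2n)\lesssim L_n^{1/\gamma}$. □

### 5.1 Proof of Corollary 1

Take $T_\nu=q_r(X)/\sigma_\nu^r$, which satisfies (2). The inequality $\min(m,T)\le m^{2-2/r}T^{2/r-1}$ gives

$$
w(m)^2\le m^{2-2/r}\,Eq_r(X)^{2/r}.
$$

For $r=1$, use the last assertion of Theorem 1. For $r>1$, sum the series in (3). □

### 5.2 Proof of Theorem 2

For both upper bounds take $T_\nu=|X|^2/\sigma_\nu^2$. Then

$$
w(m)^2=\sum_\nu E\big[\xi_\nu^2\min(m\sigma_\nu^2,|X|^2)\big].\tag{11}
$$

We use Jensen's inequality under the probability measures $\xi_\nu^2\,dP$.

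(a) The $\nu$th term of (11) is at most $ms_\nu$. It is also at most

$$
E\big[\xi_\nu^2(m\sigma_\nu^2|X|^{\gamma-2})^{2/\gamma}\big]\le\big(mE[\langle X,e_\nu\rangle^2|X|^{\gamma-2}]\big)^{2/\gamma}.
$$

Hölder's inequality over $\nu\le d$ gives

$$
w(m)^2\le d^{1-2/\gamma}m^{2/\gamma}+m\sum_{\nu>d}s_\nu .
$$

The upper bound follows from (3).

For the lower bound, put $\Lambda(\beta)=\sum_\nu\min(ns_\nu,\beta^2)$. By continuity, choose $\beta$ with $\beta^{\gamma-2}\Lambda=n$. Since $\Lambda\le n$, we have $\beta\ge1$. Let $X=\pm\beta e_\nu$, with a fair sign, with probability

$$
p_\nu=\min(ns_\nu,\beta^2)/(n\beta^2),
$$

and let $X=0$ otherwise. Then $\sum p_\nu=\beta^{-\gamma}\le1$, $E|X|^\gamma=1$ and $\sigma_\nu^2\le s_\nu$. Lemma 5(a) gives $\Delta_n(X)^2\gtrsim\Lambda$.

Let $d=\#\{\nu:ns_\nu\ge\beta^2\}$. Then $n\sum_{\nu>d}s_\nu\le\Lambda$, and

$$
d^{1-2/\gamma}n^{2/\gamma}\le(\Lambda/\beta^2)^{1-2/\gamma}(\beta^{\gamma-2}\Lambda)^{2/\gamma}=\Lambda .
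$$

This finishes the proof if $d\ge1$.

If $d=0$, it remains to show that the supremum is at least $n^{1/\gamma}$. Let $X=\pm\beta e_1$ with probability $\beta^{-\gamma}$, and zero otherwise. As $\beta\to\infty$, the variance tends to zero, while $\liminf\|\sum_{i\le n}X_i\|_\gamma\ge n^{1/\gamma}$.

(b) Put $\beta_\nu^2=E(\xi_\nu^2|X|^2)$. By (11), $w(n)\le B_n$, which proves the upper bound.

Set $\bar\beta_\nu=\max(\beta_\nu,\|X\|_2)$. Let $X^*=\pm\bar\beta_\nu e_\nu$, with a fair sign, with probability $\sigma_\nu^2/\bar\beta_\nu^2$, and zero otherwise. These probabilities sum to at most one, and the covariance is $\Sigma$. Since $\gamma\ge4$, Jensen's inequality gives

$$
E|X^*|^\gamma=\sum_\nu\sigma_\nu^2\bar\beta_\nu^{\gamma-2}\le\sum_\nu\sigma_\nu^2E[\xi_\nu^2|X|^{\gamma-2}]+\|X\|_2^\gamma\le2E|X|^\gamma .
$$

Lemma 5(a) completes the proof. □

### 5.3 Proof of Theorem 3

(a) Constants here may depend on $\gamma,b,K$. If $b\ge2$, use (4) with $r=\gamma/(\gamma-1)$, since $\|q_r(X)\|_2\le\sqrt K\sum_\nu\nu^{-br/2}<\infty$.

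If $b<2$, put $q=\sum_{\nu\le n}\nu^{-b/2}\xi_\nu^2$. Take $T_\nu=q\nu^{b/2}$ for $\nu\le n$, and $T_\nu=\infty$ otherwise. By Cauchy–Schwarz, $E(\xi_\nu^2q)\lesssim n^{1-b/2}$. For $0<m\le n$,

$$
w(m)^2\lesssim n^{1-b/2}\sum_{\nu\le m}\nu^{-b/2}+m\sum_{\nu>m}\nu^{-b}\lesssim(nm)^{1-b/2}.
$$

Now apply (3). For the lower bound, take Walsh scores with $\sigma_\nu^2=\nu^{-b}$, so that $|X|$ is constant. Lemma 5(b) gives the order $n^{1-b/2}$ for $X$, and Lemma 5(c) gives $n^{1/\gamma}$ for $RX$. Both laws belong to the class when $K$ is large.

(b) Suppose $E|X|^\gamma<\infty$. We couple the blocks $[2^j,2^{j+1})$ independently. On block $j$, put $n=2^j$ and $A_j=\{|X|^\gamma>n\}$. Define

$$
\widehat X=X1_{A_j^c}-E(X1_{A_j^c}),\qquad \widetilde X=\widehat X+R,
$$

where $R\sim N(0,\Sigma-\operatorname{Cov}\widehat X)$ is independent. The covariance of $R$ is positive semidefinite, and $E|R|^2\le2E(|X|^21_{A_j})$.

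The vector $\widetilde X$ has covariance $\Sigma$. Since $q_r^{1/2}$ is a Hilbert norm and $Eq_r(R)\le Eq_r(X)$, the norms $\|q_r(\widetilde X)^{1/r}\|_2$ are bounded in $j$. Apply (4) with moment order $2\gamma$. The maximal coupling error $E_j$ for $\widetilde X$ on block $j$ satisfies

$$
\sum_j2^{-2j}E[E_j^{2\gamma}]\le C\sum_j\Big\{2^{-j}\big(1+E[|X|^{2\gamma}1_{A_j^c}]\big)+2^{-2j\{1-\gamma(1-1/r)\}}\Big\}<\infty .
$$

Thus $E_j=o(2^{j/\gamma})$ almost surely.

Recover the pairs $(X_i,R_i)$ from the $\widetilde X_i$ by their conditional laws. We have

$$
\sum_j2^jP(A_j)<\infty,\qquad\sum_j2^{j(1-2/\gamma)}E(|X|^21_{A_j})<\infty,\qquad2^jE(|X|1_{A_j})=o(2^{j/\gamma}).
$$

By the first relation, truncation eventually changes no observation. By the second and Doob's inequality, the partial sums of the $R_i$ on block $j$ are uniformly $o(2^{j/\gamma})$ almost surely. The third controls the centering. Summing over blocks proves sufficiency.

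Conversely, such a coupling forces $|X_n|=o(n^{1/\gamma})$ almost surely. The second Borel–Cantelli lemma then gives $E|X|^\gamma<\infty$. □

### 5.4 Proof for Lemmas 1–3

*Proof of Lemma 1.* Choose a jointly Borel version of $u_t(y)=E(V_t\mid Y_t=y)$. The laws $\mu_t$ of $Y_t$ solve $\partial_t\mu_t+\operatorname{div}(u_t\mu_t)=0$, and $\iint|u_t|^2d\mu_t\,dt<\infty$.

The superposition principle [Ambrosio et al., 2008, Theorem 8.2.1] states that a weakly continuous solution with this integrability has the following representation. There is a random absolutely continuous curve $y_t$ with marginals $\mu_t$ and $\dot y_t=u_t(y_t)$ almost everywhere. The Minkowski and Jensen inequalities give

$$
\|y_{t_1}-y_0\|_*\le\int\|u_t(y_t)\|_*\,dt\le\int\|V_t\|_*\,dt .\qquad\square
$$

*Proof of Lemma 2.* Put $a^2=3/2-t^2$, and let $u$ be uniform on $[-1,1]$. Gaussian integration by parts and the elementary zero-bias identity for a sign [Goldstein and Reinert, 1997] give

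$$
\frac d{dt}Ef(y_t)=E[\varepsilon f'(y_t)]-tEf''(y_t)=t\{Ef''(tu+ag)-Ef''(y_t)\}.
$$

Let $p^u$ and $p^\varepsilon$ be the densities of $tu+ag$ and $y_t$. The function $\tau_t=t(p^u/p^\varepsilon-1)$ satisfies the required identity and has mean zero. If $\varphi_a$ is the density of $ag$, then

$$
p^u(y)\le\varphi_a(y)\cosh(ty/a^2)=e^{t^2/(2a^2)}p^\varepsilon(y)\le e\,p^\varepsilon(y).
$$

Hence $|\tau_t|\le2$. □

*Proof of Lemma 3.* Let $F(k)\le N\theta$ be the sum of the expected variations of the $\psi_i$ on $[0,k]$. Grouping $k$ by $\lfloor F(k)/\theta\rfloor$ gives at most $N+1$ intervals.

On one such interval $I$, put $Y_i=\max_I\psi_i\in[0,\theta]$ and $\mu=\sum_iEY_i$. For every $k\in I$ we have $\mu\le\sum_iE\psi_i(k)+\theta$, and therefore

$$
\sum_i\{\psi_i(k)-2E\psi_i(k)\}\le\sum_iY_i-2\mu+2\theta .
$$

Since $e^x\le1+2x$ on $[0,1]$, independence gives $E\exp(\sum_iY_i/\theta)\le e^{2\mu/\theta}$. The maximum $Z$ in the statement is nonnegative and thus satisfies $Ee^{Z/\theta}\le e^2(N+1)$. Integrating its tail proves the lemma. □

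### 5.5 Proof for Lemmas 4 and 5

*Proof of Lemma 4.* Write $\phi_i=\phi_i^{(s)}$, and put

$$
V=2^{s/2}\sum_i\tau_i\omega_i\phi_i,\qquad\bar w(m)=2^{s/2}w(2^{-s}m),\qquad\delta(k,k')^2=\sum_i|\phi_i[k]-\phi_i[k']|^2 .
$$

Apply symmetrization and the Khintchine–Kahane inequality in $\tau$, and then Minkowski's inequality in $\omega$. For $p\ge2$ this gives

$$
E\big(|V[k]-V[k']|^p\mid\mathcal F\big)^{1/p}\le Cp\,\delta(k,k').\tag{12}
$$

*Construction of the nets.* Let $M_0=1$ and $M_l=2^{2^l}$ for $l\ge1$. Fix $l$, and write $M=M_l$ and $\beta=(L_n/M)^{1/\gamma}$. Call $i$ *large* if $|X_i|>\beta$, and *small* otherwise. Put $B=\sum_{i\text{ large}}|X_i|^2$.

We have $\phi_i[k]=\sum_\nu X_{i\nu}b_{i\nu}(k)e_\nu$, where $b_{i\nu}$ takes values in $[0,1]$ and has variation at most $2$. Define

$$
F(k)=\sum_{i\text{ large}}\sum_\nu X_{i\nu}^2\sum_{u=1}^k|b_{i\nu}(u)-b_{i\nu}(u-1)|\le2B .
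$$

For $l\ge1$, let $\kappa(k)$ be the last point of the grid $\{\lceil jn/M\rceil:0\le j\le M\}$ not exceeding $k$. If $B>0$, enlarge this grid by the at most $M$ points where $\lfloor MF(k)/(2B)\rfloor$ increases. Let $\pi_l(k)$ be the last point of the resulting net not exceeding $k$. For $l=0$, put $\kappa=\pi_0=0$.

The net is $\mathcal F$-measurable and has at most $2M+1$ points. In all cases,

$$
k-\kappa(k)\le n/M,\qquad\kappa(\pi_lk)=\kappa(k),\qquad F(k)-F(\pi_lk)\le2B/M .
$$

*Radius of the nets.* Set $\epsilon_l=\max_k\delta(k,\pi_lk)$ and $\psi_i(k)=|\phi_i[k]-\phi_i[\kappa(k)]|^2$. The three properties above imply

$$
\epsilon_l^2\le\frac{2B}M+4\max_k\sum_{i\text{ small}}\psi_i(k).
$$

Rosenthal's inequality for nonnegative summands gives

$$
\|B\|_{\gamma/2}\lesssim L_n\beta^{2-\gamma}+L_n^{2/\gamma}\le2M\beta^2 .
$$

Each $\psi_i$ vanishes at zero and has variation at most $8|X_i|^2$. Divide the small indices into the shells $2^{-t-1}\beta<|X_i|\le2^{-t}\beta$, for $t\ge0$. By Markov's inequality, shell $t$ has expected size at most $2^{(t+1)\gamma}M$.

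The map $\kappa$ is deterministic, so the functions $\psi_i1\{i\text{ in shell }t\}$ are independent in $i$. Lemma 3 applies to them with $\theta=8\cdot4^{-t}\beta^2$. Summing over shells and bounding the total mean by (6), we get

$$
\Big\|\max_k\sum_{i\text{ small}}\psi_i(k)\Big\|_{\gamma/2}\lesssim\bar w(n/M)^2+\sum_{t\ge0}4^{-t}\beta^2(t+2^l).
$$

Consequently,

$$
\|\epsilon_l\|_\gamma\lesssim\bar w(n/M_l)+2^{l/2}(L_n/M_l)^{1/\gamma}.\tag{13}
$$

*Chaining.* We have $V[\pi_0k]=0$, and $\pi_lk=k$ once $l\ge1$ and $M_l\ge n$. There are at most $(2M_{l+1}+1)^2$ links $(\pi_lk,\pi_{l+1}k)$, each of length at most $\epsilon_l+\epsilon_{l+1}$. Applying (12) with $p=\gamma+2^l$ to these links gives

$$
E\big(\max_k|V[k]|^\gamma\mid\mathcal F\big)^{1/\gamma}\lesssim\sum_{l\ge0}2^l\epsilon_l .
$$

Take $L^\gamma$ norms and use (13). The series $\sum_l2^{3l/2}M_l^{-1/\gamma}$ converges, and monotonicity gives

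$$
\sum_l2^l\bar w(n/M_l)\le2\sum_{j\ge0}\bar w(2^{-j}n).
$$

Multiplying by $2^{-s/2}$ proves (a).

For (b), the Gaussian increments satisfy (12) with their $L^2$ distance in place of $\delta$. Chain along the deterministic grids alone, for which $\epsilon_l\le2w(n/M_l)$. □

*Proof of Lemma 5.* Let $g$ be a real Gaussian variable with any mean and standard deviation $a$. Its density modulo one is at most $1+1/a$. It therefore lies within $\min(a,1)/8$ of $\mathbb Z$ with probability at most $1/2$, so

$$
E\operatorname{dist}(g,\mathbb Z)^2\gtrsim\min(a^2,1).\tag{14}
$$

Part (a) follows by applying (14) to each rescaled coordinate at time $n$.

For (b), put $A_\nu=\sum_iW_\nu(U_i)$ and $g_\nu=\sigma_\nu^{-1}\sum_i\langle G_i,e_\nu\rangle$, with $W_0=1$ and $A_0=g_0=n$. The number of observations in a dyadic cell $I$ of length $1/N$ is the integer

$$
n_I=N^{-1}\sum_{\nu<N}A_\nu W_\nu(I).
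$$

The corresponding combination $g_I$ of the $g_\nu$ has variance $n(N-1)/N^2\ge1/2$. By Parseval's identity and (14),

$$
\sum_{\nu<N}E(A_\nu-g_\nu)^2=N\sum_IE(n_I-g_I)^2\gtrsim N^2 .
$$

Since $\sigma_\nu\ge\sigma_{N-1}$ for $1\le\nu<N$, this proves (b).

For (c), let $R=n^{1/\gamma}$ with probability $1/n$. Otherwise let $R$ equal the constant in $[0,1]$ that makes $ER^2=1$. Then $ER^\gamma\le2$. Each increment is a difference of two partial sums, so

$$
2\Delta_n(RX)\ge a\big\|\max_iR_i\big\|_\gamma-\big\|\max_i|G_i|\big\|_\gamma\ge\tfrac12an^{1/\gamma}-C_\gamma an^{1/(2\gamma)} .\qquad\square
$$

## References

Luigi Ambrosio, Nicola Gigli, and Giuseppe Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

P. M. Aronow and Patrick Lopatto. Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067, 2026.

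Thomas Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*, 178:827–860, 2020.

Sourav Chatterjee. A new approach to strong embeddings. *Probability Theory and Related Fields*, 152:231–264, 2012.

Uwe Einmahl. Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *Journal of Multivariate Analysis*, 28:20–68, 1989.

Xiao Fang, Zi-Yao Su, Jiaxue Wang, and Xiaolin Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.

Larry Goldstein and Gesine Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *The Annals of Applied Probability*, 7:935–952, 1997.

Friedrich Götze and Andrei Yu. Zaitsev. Estimates for the rate of strong approximation in Hilbert space. *Siberian Mathematical Journal*, 52:628–638, 2011.

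János Komlós, Péter Major, and Gábor Tusnády. An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 34:33–58, 1976.

Michel Ledoux, Ivan Nourdin, and Giovanni Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 25:256–306, 2015.

Fabian Mies and Ansgar Steland. Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli*, 29:3114–3140, 2023.

Yuanlong Ruan. Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258, 2026.

Alexander I. Sakhanenko. Estimates in the invariance principle. *Trudy Instituta Matematiki SO AN SSSR*, 5:27–44, 1985.

Xin Xing, Zuofeng Shang, Hongyu Miao, and Pang Du. Model-free multivariate change point detection and localization with statistical guarantee, with supplement. *Statistica Sinica*, in press. doi:10.5705/ss.202024.0320.

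Andrei Yu. Zaitsev. Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM: Probability and Statistics*, 2:41–108, 1998.

Andrei Yu. Zaitsev. Estimates for the rate of strong approximation in the multidimensional invariance principle. *Journal of Mathematical Sciences*, 145:4856–4865, 2007.

Alex Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170:821–845, 2018.
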